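# A Memory–Rate Tradeoff for Fixed-Coefficient Cyclic Incremental Methods with Inexact Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental methods for constrained nonsmooth convex finite sums are attractive because they store only a few vectors. We determine what this economy costs for deterministic linear methods whose coefficients are fixed in advance and which query each of $m$ agents once per cycle, in a fixed order. Guarantees are dimension-free, with the Lipschitz constants and the initial distance to a solution normalized to one. Suppose that such a method carries $s$ vectors into each cycle and reaches accuracy $\varepsilon$ from $\delta$-subgradients, where $\delta$ is a fixed fraction of $\varepsilon$. We prove that it needs $\tilde\Omega(1/(s\varepsilon^2))$ cycles, however large $m$ is. The bound holds for suboptimality and, separately, for infeasibility. With a matching block method, this shows that for $m\ge2$ the optimal number of cycles for minimizing a finite sum is $1/\varepsilon+1/(\min\{s,m\}\varepsilon^2)$, up to polylogarithmic factors. These factors disappear when the oracle errors are bounded on average. An example shows that the lower bound fails for exact subgradients.

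## I. Introduction

We study the problem of Kaushik and Yousefian [1], written here with averages:

$$
\min_{x\in X}\ f(x)\triangleq\tfrac1m\textstyle\sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad h_i(x)\le0,\ \ A_ix=b_i\ \ (i\in[m]),\quad x^{(j)}\ge0\ \ (j\in J).\tag{P}
$$

The functions $f_i,h_i$ are convex and possibly nonsmooth, and $X\subset\mathbb R^n$ is compact, convex and easy to project onto. Only agent $i$ can access $f_i,h_i,A_i,b_i$, and the agents form a directed cycle. Infeasibility is measured by $\phi\triangleq\frac1m\sum_i\phi_i$, where

$$
\phi_i(x)\triangleq\tfrac12\|A_ix-b_i\|^2+h_i^+(x)+\tfrac1m\textstyle\sum_{j\in J}(-x^{(j)})^+ .
$$

The aIR-IG method of [1] applies incremental subgradient steps [2] to $\phi_i+\eta_kf_i$. Its stated rates after $K$ cycles are $O(K^{-1/2+b})$ for suboptimality and $O(K^{-b})$ for infeasibility, where $0<b<1/2$. It uses $O(n)$ memory, whereas aggregated gradient methods [3] use $O(mn)$. Jalilzadeh [4] later obtained $O(K^{-1/2})$ in both metrics for conic constraints with a bounded dual solution.

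**Existing gap:** None of these nonsmooth rates has an exponent above $1/2$, although each cycle makes $m$ sequential oracle calls. The general lower bounds are only $\Omega(1/\sqrt{mK})$ [5] and $\Omega(1/K)$ [6], [7]. For $m\ge K$ they leave a quadratic gap. Since they ignore memory, they cannot tell whether the $O(n)$ storage of aIR-IG is the obstacle.

The closest results that we know of address other questions. Arjevani and Shamir [8] give lower bounds for finite-sum methods with data-independent coefficients, for smooth problems and without a memory restriction. Ryu [9] and Malitsky and Tam [10] determine how many vectors a stationary resolvent splitting needs in order to converge at all. Marsden et al. [11] prove memory–query tradeoffs for a single function at high accuracy.

We work with $\delta$-subgradients, which incremental methods tolerate at an additive cost of order $\delta$ [12], [13]. They arise, for example, when an agent differentiates at a rounded copy of the iterate.

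**Table I.** Error after $K$ cycles on a Lipschitz convex finite sum.

| Reference | Type | Setting | Vectors | Error |
|---|---|---|---|---|
| [2], [12], [13] | upper | $\delta$-subgradients | $O(1)$ | $K^{-1/2}+\delta$ |
| [5], [6] | lower | exact oracle | unlimited | $K^{-1}+(mK)^{-1/2}$ |
| **Theorem 1** | lower | fixed coefficients, $\delta$ proportional to the error | $s$ | $\tilde\Omega((sK)^{-1/2})$ |
| **Theorem 2** | upper | $\delta$-subgradients | $O(s)$, $s\le m$ | $K^{-1}+(sK)^{-1/2}+\delta$ |

**Main contributions.** The results concern the class in Definition 2: linear methods with predetermined coefficients, a fixed cyclic order, and one query per visit. Guarantees are dimension-free and are expressed through the initial distance to a solution.

(i) When $\delta$ is a fixed fraction of $\varepsilon$, we prove $sK=\tilde\Omega(\varepsilon^{-2})$ for every $m$ (Theorem 1). In this setting, neither exponent of [1] can be raised above $1/2$ with $O(n)$ memory. The bound allows arbitrary momentum, agent-dependent coefficients of either sign, and unlimited storage within a cycle.

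(ii) We give a block method that attains the bound (Theorem 2 and Corollary 1). With $B+O(1)$ vectors, $B\le\min\{m,K\}$, it divides the suboptimality rate of [1] by $\sqrt B$ and keeps the infeasibility rate.

(iii) We show that inexactness cannot be dropped from (i). With exponentially many agents and $\delta\le K^{-2}$, one carried vector gives error $O(1/K)$ (Proposition 2).

**Outline.** Section II defines the class and presents the block method. Section III proves the lower bound and Section IV the upper bound. Section V gives the example.

**Notation and preliminary definitions.** Norms are Euclidean, $[m]\triangleq\{1,\dots,m\}$, $t^+\triangleq\max\{t,0\}$, and $\log$ has base 2. The projection onto $X$ is $\mathcal P_X$. A *node* $p=(k,i)\in[K]\times[m]$ is the visit to agent $i$ in cycle $k$. Products and quotients of functions on nodes are pointwise. The symbol $\tilde\Omega$ hides powers of $\log(1/\varepsilon)$.

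## II. Algorithm Outline

Let $F\triangleq\frac1m\sum_iF_i$, where $F_i$ may stand for $f_i$, for $\phi_i$, or for $\phi_i+\eta f_i$. All methods start at the origin.

**Assumption 1.** Each $F_i:\mathbb R^n\to\mathbb R$ is convex and $G$-Lipschitz, and $F$ has a minimizer $x^*$ with $\|x^*\|\le R$.

**Definition 1 (Inexact answers).** At node $p=(k,i)$ the agent receives a point $x_p$ and returns any $g_p$ satisfying

$$F_i(z)\ge F_i(x_p)+\langle g_p,z-x_p\rangle-\delta_p\quad\text{for all }z,$$

where $\delta_p\ge0$. The answers have *uniform level* $\delta$ if every $\delta_p\le\delta$. They have *mean level* $\delta$ if $\sum_p\delta_p\le mK\delta$. Repeated queries may receive different answers.

**Definition 2 (Linear method of width $s\ge1$).** The queries have the form

$$
x_{k,i}=\sum_{j=1}^s c_{k,i,j}\,\xi_{k,j}-\sum_{l<i}H_k(i,l)\,g_{k,l}.\tag{1}
$$

Each $\xi_{k,j}$ is a linear combination of answers from cycles before $k$. The output $\hat x$ is a linear combination of all answers. The coefficients are real numbers fixed in advance. They may depend on $m,K,\delta,G,R$ and the target accuracy, but not on the instance or its dimension.

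We regard $H_k$ as a strictly lower triangular matrix. Any linear method that stores $s$ vectors has width at most $s$. While its projections are inactive, aIR-IG has width one.

**Remark 1.** The algorithm printed in [1] uses $h_i^+(x)\tilde\nabla h_i(x)$. This is a subgradient of $\frac12(h_i^+)^2$, and in general not of $h_i^+$. We read aIR-IG with true subgradients of $\phi_i$, which is what its analysis uses.

The matching method splits the cycle into $B$ blocks, each with a correction vector. It uses primal-dual extrapolation [14] on a consensus formulation, as do [15], [16]. Here all blocks advance one shared iterate.

> **Algorithm 1** (Block-corrected incremental method)
>
> **Input:** a partition of $[m]$ into consecutive intervals $I_1,\dots,I_B$ of at most $2m/B$ agents each; $\tau=R/(2G)$; $\gamma=\tau/\sqrt{BK}$.
>
> Set $\zeta=v=y_1=\dots=y_B=0$, and let $\bar y$ denote the current mean of the $y_j$.
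>
> **For** $k=1,\dots,K$:
> 1. Set $w_k:=v-\tau\bar y$.
> 2. **For** $j=1,\dots,B$:
>    - Set $z_{k,j}:=\mathcal P_X\big((\tau\zeta+\gamma w_k+\gamma\tau y_j)/(\tau+\gamma)\big)$.
>    - Set $y_j:=y_j+(w_k-z_{k,j})/\tau$ and $\zeta:=z_{k,j}$.
>    - Each $i\in I_j$ in turn is queried at $z_{k,j}$ and sets $\zeta:=\zeta-(\gamma B/m)g_{k,i}$.
> 3. Set $v:=v-\tau\bar y$.
>
> **Return** $\hat x=\mathcal P_X\big(\frac1K\sum_kw_k\big)$.

Algorithm 1 stores $B+O(1)$ vectors. Without the projections it is a linear method of width $B+2$.

## III. Lower Bound Analysis

Throughout this section, $G=R=1$, $0<\varepsilon\le1/2$, $\theta\ge2$ and $\delta=\varepsilon/\theta$. We fix a linear method of width $s$ with $K$ cycles that satisfies the following.

**Assumption 2.** Let $n=m(K+1)+1$. The output satisfies $F(\hat x)\le\varepsilon$ whenever the $F_i:\mathbb R^n\to\mathbb R$ are nonnegative, convex and 1-Lipschitz with a common zero in the unit ball, and the answers have level $\delta$. The level is uniform or mean, as specified.

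The proof first turns this guarantee into a dual certificate. The certificate forces the method to react strongly to answers from the current cycle (Lemma 3). It also forces the method to barely react to agent-specific vectors that cancel over a cycle (Lemma 4). These demands conflict in the directions that the method does not store (Lemma 5).

The first step uses performance-estimation duality [17], [18].

**Lemma 1 (Certificate).** There are numbers $\lambda_{pq},b_p\ge0$ and $a_p,b'_p,d_p>0$, with $\lambda_{pq}=0$ unless $p,q$ are distinct nodes of one agent, such that

$$
\Lambda_p\triangleq a_p+\textstyle\sum_q\lambda_{pq}=b_p+b'_p+\sum_q\lambda_{qp},\tag{2}
$$

$$
\textstyle\sum_pb_p\ge\frac12,\qquad\sum_p\Lambda_p\le2\theta,\qquad\sum_pd_p\le2\varepsilon.\tag{3}
$$

In the mean-level case, also $\Lambda_p\le2\theta/(mK)$ for all $p$.

Moreover, take arbitrary vectors $g_p$ and $y_1,\dots,y_m$ in a Euclidean space. Define $x_p$ by (1), write $y_p=y_i$ for $p=(k,i)$, and put

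$$\psi_p\triangleq\Lambda_pg_p-\textstyle\sum_q\lambda_{qp}g_q-b_py_p.$$

(a) If $\sum_iy_i=0$ and all $g_p,y_i$ lie in the unit ball, then $\sum_p\langle\psi_p,x_p\rangle\le2\varepsilon$.

(b) If all $y_i=0$, then $\sum_p\langle\psi_p,x_p\rangle+\frac1{8\varepsilon}\|\sum_pa_pg_p\|^2\le\sum_pd_p\|g_p\|^2$.

*Proof.* Take as variables the vectors $g_p,y_i,z$, scalars $v_p,\hat v_i$, and an admissible error vector $(\delta_p)$. Define

$$\ell_p(x)=v_p+\langle g_p,x-x_p\rangle,\qquad\hat\ell_i(x)=\hat v_i+\langle y_i,x-\hat x\rangle.$$

Maximize $\frac1m\sum_i\hat v_i$ under the following constraints, where $p\ne q$ range over the nodes of agent $i$.

| Constraint | Multiplier |
|---|---|
| $\ell_p(x_q)\le v_q+\delta_q$ | $\lambda_{pq}$ |
| $\hat\ell_i(x_q)\le v_q+\delta_q$ | $b_q$ |
| $0\le v_q+\delta_q$ | $b'_q$ |
| $\ell_p(z)\le0$ and $\hat\ell_i(z)\le0$ | $a_p$ and $\beta_i$ |
| $\lVert g_p\rVert^2,\ \lVert y_i\rVert^2,\ \lVert z\rVert^2\le1$ | $d_p,\ \hat d_i,\ d_0$ |

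At a feasible point, let $F_i$ be the maximum of $0$, $\hat\ell_i$ and the functions $\ell_p$ of agent $i$. Then $F_i$ is nonnegative, convex and 1-Lipschitz, and $F_i(z)=0$. Each $g_p$ is a valid answer at $x_p$, and $F_i(\hat x)\ge\hat v_i$. By Assumption 2, the optimal value is at most $\varepsilon$.

The constraints are linear in the scalars and in the Gram matrix of the $n$ vectors. They hold strictly when all vectors vanish, $\delta_p=\delta$ and $v_p=\hat v_i=-\delta/2$. Hence there are nonnegative multipliers for which the Lagrangian is at most $\varepsilon$ everywhere.

The coefficients of $v_p$ and $\hat v_i$ in the Lagrangian must vanish. This gives (2) and $\beta_i+\sum_kb_{k,i}=1/m$. Setting all vectors to zero gives

$$\textstyle\sum_p\Lambda_p\delta_p+\sum_pd_p+\sum_i\hat d_i+d_0\le\varepsilon\tag{4}$$

for every admissible $(\delta_p)$. The homogeneous quadratic part must be nonpositive, so

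$$
\sum_p\langle\psi_p,x_p\rangle+\Big\langle\frac1m\sum_iy_i,\hat x\Big\rangle-\Big\langle\sum_pa_pg_p+\sum_i\beta_iy_i,\,z\Big\rangle\le\sum_pd_p\|g_p\|^2+\sum_i\hat d_i\|y_i\|^2+d_0\|z\|^2.\tag{5}
$$

Taking $g=0$ and $y_i=-z$ of unit norm yields $\sum_i\beta_i\le\varepsilon$. Thus $\sum_pb_p\ge1/2$.

Now add $t>0$ to every $a_p$ and $b'_p$. This preserves (2) and adds $t\sum_p\langle g_p,x_p-z\rangle$ to the left side of (5). Adding $C_0t$ to $d_0$ and to every $d_p$ restores (5), where $C_0>0$ depends only on the method. For small $t$, (4) holds with $2\varepsilon$ on the right.

This proves (3). In the mean-level case, placing the whole error budget on one node gives the bound on $\Lambda_p$. Part (a) is (5) with $z=0$. Part (b) follows by using $d_0\le2\varepsilon$ and optimizing over $z$. ∎

**Definition 3.** For a function $v$ on nodes, let $(Tv)_p\triangleq\Lambda_p^{-1}\sum_q\lambda_{qp}v_q$. The matrix $T$ is nonnegative with row sums below one, so $\mathcal G\triangleq(I-T)^{-1}$ is nonnegative. Put

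$$u\triangleq\mathcal G\mathbf 1,\qquad\rho\triangleq\mathcal G(b/\Lambda).$$

For $p=(k,i)$, let $\chi_p$ be the unique function that equals $1$ at $p$, vanishes at all other nodes of cycles $1,\dots,k$, and satisfies $\chi_p=T\chi_p$ in later cycles. It is supported on the nodes of agent $i$. Put

$$\nu_p\triangleq\Lambda_p\big(1-(T\chi_p)_p\big),\qquad\pi_p\triangleq\textstyle\sum_qa_q\chi_p(q),\qquad D_p\triangleq\sum_qd_q\chi_p(q).$$

We use the following *minimum principle*: if at every node either $v_p\ge0$ or $v_p\ge(Tv)_p$, then $v\ge0$. Indeed, at a negative minimum we would have $(Tv)_p>v_p$. In particular, $0\le\chi_p\le1$ and $0\le\rho\le1$. Also, (2) says that $\Lambda^T(I-T)=a^T$, so

$$\textstyle\sum_pa_p(\mathcal Gv)_p=\sum_p\Lambda_pv_p.\tag{6}$$

**Lemma 2.** The following hold.

(a) $\sum_pa_p\rho_p\ge1/2$ and $\sum_pa_pu_p\le2\theta$.

(b) $\sum_pv_p\chi_p\le\mathcal G(\nu v/\Lambda)$ for every $v\ge0$.

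(c) $a_p\le\pi_p\le\nu_p\le\Lambda_p$.

(d) $\sum_{p:\,u_p\le U}D_p\le2\varepsilon U$ for every $U>0$.

*Proof.* Part (a) follows from (3) and (6).

The function $(I-T)\chi_p$ equals $\nu_p/\Lambda_p$ at $p$ and is nonpositive elsewhere. Applying $\mathcal G$ gives (b). Then (6) gives $\pi_p\le\nu_p$, and the rest of (c) is immediate.

For (d), let $A=\{p:u_p\le U\}$. On $A$ we have $\mathcal G\mathbf 1_A\le u\le U$. The minimum principle applied to $U-\mathcal G\mathbf 1_A$ extends this bound to all nodes. By (b) and (c), $\sum_{p\in A}\chi_p\le U$. Now sum against $d$. ∎

The functions $\chi_p$ isolate a single cycle. Their role is analogous to the causal factorization of multipliers by Zames and Falb [19].

**Lemma 3 (One cycle).** Fix $k$, restrict $\nu,\pi,D$ to cycle $k$, and let $N_k=\operatorname{diag}(\nu)$. For all $\omega\in\mathbb R^m$,

$$\omega^TN_kH_k\omega+\textstyle\sum_iD_i\omega_i^2\ \ge\ (\pi^T\omega)^2/(8\varepsilon).$$

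In particular, $\pi_p^2\le8\varepsilon D_p$.

*Proof.* Apply Lemma 1(b) to the scalar answers $g=\sum_i\omega_i\chi_{(k,i)}$. Before cycle $k$ we have $g=x=0$. In cycle $k$ we have $x=-H_k\omega$ and $\psi=N_k\omega$. After cycle $k$ we have $\psi=0$.

Moreover, $\sum_pa_pg_p=\pi^T\omega$. The functions $\chi_{(k,i)}$ have disjoint supports and values in $[0,1]$, so $\sum_pd_pg_p^2\le\sum_iD_i\omega_i^2$. The last claim follows because $H_k$ has zero diagonal. ∎

Next we construct answers close to $\rho_py_p$. We damp them slightly in the directions that the method does not store.

**Lemma 4 (Damped run).** Let $\sigma>0$. Let $\bar e,y_1,\dots,y_m$ lie in a finite-dimensional Euclidean space, with $\|y_i\|\le1$ and $\sum_iy_i=0$. There are vectors $g_p$ and symmetric matrices $S_k$ with

$$0\preceq S_k\preceq I,\qquad\operatorname{tr}(I-S_k)\le s+1,\qquad S_k\bar e=S_k\xi_{k,1}=\dots=S_k\xi_{k,s}=0,\tag{7}$$

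such that $\tilde g_p\triangleq S_kg_p$ and $\tilde x_p\triangleq S_kx_p$, for $p=(k,i)$, satisfy:

(a) $\|g_p\|\le\rho_p$ and $\|g_p-\rho_py_p\|\le\frac32\sigma u_p$;

(b) $\sum_p\big(D_p\|\tilde g_p\|^2+\nu_p\|\tilde g_p\|\|\tilde x_p\|\big)\le10\varepsilon/\sigma$;

(c) $\sum_{p:\,u_p>U}\pi_p\|\tilde g_p\|\le2\theta/\sqrt{U\sigma}$ for every $U>0$.

*Proof.* Consider triples $(g,S,o)$ in which all $g_p,o_p$ lie in the unit ball and each $S_k$ satisfies the first two conditions in (7). They form a compact convex set. Put

$$\bar g_p=(Tg)_p+\frac{b_p}{\Lambda_p}y_p,\qquad r_p=\frac{\sigma\nu_p}{\Lambda_p}S_k\Big(\tfrac12\|\tilde g_p\|o_p-\tilde g_p\Big).$$

Then $\|\bar g_p\|\le1$, $\|r_p\|\le\frac32\sigma$, and

$$\langle g_p,r_p\rangle\le-\frac{\sigma\nu_p}{2\Lambda_p}\|\tilde g_p\|^2.\tag{8}$$

Map $(g,S,o)$ to the set of all $(g',S',o')$ such that:

- $g'_p$ is the projection of $\bar g_p+r_p$ onto the unit ball;
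- $S'_k$ satisfies (7) for the vectors $\xi_{k,j}$ computed from $g$;
- $o'_p$ maximizes $\langle\cdot,\tilde x_p\rangle$ over the unit ball.

The graph is closed and the values are convex. They are nonempty because the orthogonal projector onto $\{\bar e,\xi_{k,1},\dots,\xi_{k,s}\}^\perp$ satisfies (7). Kakutani's theorem gives a fixed point.

At this point the projection is inactive. Otherwise $\bar g_p+r_p=cg_p$ with $c>1$ and $\|g_p\|=1$, while (8) gives $c\le\langle g_p,\bar g_p\rangle\le1$. Hence $g_p=\bar g_p+r_p$, which means $\psi_p=\Lambda_pr_p$.

(a) Combining (8) with $2\langle g_p,\bar g_p\rangle\le\|g_p\|^2+\|\bar g_p\|^2$ gives

$$\|g_p\|^2+\frac{\sigma\nu_p}{\Lambda_p}\|\tilde g_p\|^2\le\|\bar g_p\|^2.\tag{9}$$

Thus $(I-T)\|g\|\le b/\Lambda$, so $\|g\|\le\rho$. The second bound follows from $(I-T)(g-\rho y)=r$.

(b) By convexity, $\|\bar g\|^2\le T\|g\|^2+\mathbf 1-T\mathbf 1$. Hence (9) gives $\sigma\nu\|\tilde g\|^2/\Lambda\le(I-T)(\mathbf 1-\|g\|^2)$, and so

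$$\mathcal G\big(\nu\|\tilde g\|^2/\Lambda\big)\le1/\sigma.\tag{10}$$

By Lemma 2(b) and (3), $\sum_pD_p\|\tilde g_p\|^2\le2\varepsilon/\sigma$.

By (1) and (7), we have $\tilde x=-H_k\tilde g$ in cycle $k$. Lemma 3, applied to each coordinate, therefore gives $\sum_p\nu_p\langle\tilde g_p,\tilde x_p\rangle\le2\varepsilon/\sigma$. On the other hand, Lemma 1(a) reads

$$\sigma\textstyle\sum_p\nu_p\big(\tfrac12\|\tilde g_p\|\|\tilde x_p\|-\langle\tilde g_p,\tilde x_p\rangle\big)\le2\varepsilon.$$

Hence $\sum_p\nu_p\|\tilde g_p\|\|\tilde x_p\|\le8\varepsilon/\sigma$, which proves (b).

(c) Let $A=\{p:u_p>U\}$ and $\Phi=\mathcal G(\mathbf 1_A\nu\|\tilde g\|^2/\Lambda)$. By (10), $\Phi\le u/(U\sigma)$ on $A$. The minimum principle extends this to all nodes. By (6) and Lemma 2(a),

$$\textstyle\sum_{p\in A}\nu_p\|\tilde g_p\|^2\le2\theta/(U\sigma).$$

Now apply the Cauchy–Schwarz inequality, using $\pi\le\nu$ and $\sum_p\pi_p\le2\theta$. ∎

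**Lemma 5 (Interval sums).** In Lemma 4, let $\mathcal I$ be a partition of $[m]$ into intervals, and let $(e_I)_{I\in\mathcal I}$ be orthonormal. Then

$$\sum_{k=1}^K\sum_{I\in\mathcal I}\Big\langle e_I,\sum_{i\in I}\pi_{k,i}\,\tilde g_{k,i}\Big\rangle^2\le\frac{320\,\varepsilon^2}{\sigma}.$$

*Proof.* Fix $k$ and weights $w_i>0$. The matrix $Z=N_kH_k+\operatorname{diag}(D+w)$ is lower triangular and invertible. By Lemma 3,

$$\omega^TZ\omega\ge\textstyle\sum_iw_i\omega_i^2+(\pi^T\omega)^2/(8\varepsilon)\quad\text{for all }\omega.\tag{11}$$

Let a subscript $I$ set the entries outside $I$ to zero. Solve $Z^T\omega=\pi_I$ and put $t=\pi_I^T\omega$. By triangularity, $\omega$ vanishes to the right of $I$, and $Z^T\omega_I$ agrees with $\pi$ on $I$. Therefore

$$t=\omega^TZ\omega=\omega_I^TZ\omega_I.$$

Applying (11) to $\omega_I$ gives $t\ge t^2/(8\varepsilon)$. Applying it to $\omega$ then gives $\sum_iw_i\omega_i^2\le t\le8\varepsilon$. Consequently, for every $v\in\mathbb R^m$,

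$$(\pi_I^Tv)^2=(\omega^TZv)^2\le8\varepsilon\textstyle\sum_i(Zv)_i^2/w_i.$$

Take $v_i=\langle e_I,\tilde g_i\rangle$ and sum over $I$. By Bessel's inequality, cycle $k$ contributes at most

$$8\varepsilon\textstyle\sum_i\|(D_i+w_i)\tilde g_i-\nu_i\tilde x_i\|^2/w_i.$$

Choose $w_i=D_i+\nu_i\|\tilde x_i\|/\|\tilde g_i\|$ if $\tilde g_i\ne0$, and let $w_i\to\infty$ otherwise. The $i$th term is then at most $4(D_i\|\tilde g_i\|^2+\nu_i\|\tilde g_i\|\|\tilde x_i\|)$. Sum over $k$ and use Lemma 4(b). ∎

We now bound the same sums from below. A *cell* is a set of nodes $\{k\}\times I$, where $I$ is an interval.

**Proposition 1.** Let $L\ge0$ be an integer and $\Gamma=2^{25}\theta^3(L+1)^2$. There is a number $U\in[8\theta,\ 8\theta\,\Gamma^{33\ln(8\theta)}]$ such that the masses $\mu_p\triangleq\pi_p\rho_p\mathbf 1[u_p\le U]$, with total $M$, have the following properties.

(a) $M\ge1/4$, $\mu_p\le\Lambda_p$, and $\sum_p\mu_p^2\le16\varepsilon^2U$.

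(b) Let $\mathcal I_0,\dots,\mathcal I_L$ be partitions of $[m]$ into intervals. Let $\mathcal C$ be a family of disjoint cells, each assigned a level $\ell$ for which its interval lies in $\mathcal I_\ell$. Suppose that their total mass is at least $M/2$ and that each has mass at most $M/(16(s+1)K(L+1))$. Then

$$\varepsilon^2|\mathcal C|\ge\frac{2^{-27}}{\theta U(L+1)}.$$

*Proof.* Let $M(U)=\sum_{u_p\le U}\pi_p\rho_p$. By Lemma 2(a),(c) and Markov's inequality, $M(8\theta)\ge\frac12-\frac14$. Also $M(U)\le2\theta$ for all $U$. Hence some $U=8\theta\Gamma^j$, with $j$ an integer in $[0,33\ln(8\theta)]$, satisfies

$$M(\Gamma U)\le\tfrac{33}{32}M(U).$$

Fix this $U$. Part (a) follows from Lemmas 2 and 3.

For (b), put $\sigma=1/(384\theta U)$. For each level $\ell$, take orthonormal vectors $(e_I)_{I\in\mathcal I_\ell}$ and let $I(i)$ be the interval containing $i$. Apply Lemma 4 with

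$$\bar e=\tfrac1m\textstyle\sum_ie_{I(i)},\qquad y_i=\tfrac12(e_{I(i)}-\bar e).$$

For a cell $c=\{k\}\times I$ of level $\ell$, let $t_c=\langle e_I,\sum_{p\in c}\pi_p\tilde g_p\rangle$, computed in the run of that level. We split $\sum_ct_c$ according to the size of $u_p$.

*Nodes with $u_p\le U$.* Lemma 4(a) and $S_k\bar e=0$ give

$$\langle e_I,\tilde g_p\rangle\ge\tfrac12\rho_p\langle e_I,S_ke_I\rangle-\tfrac32\sigma U.$$

For each cycle and level, the numbers $1-\langle e_I,S_ke_I\rangle$ are nonnegative and sum to at most $s+1$. These nodes therefore contribute at least

$$\tfrac12\big(\tfrac M2-\tfrac M{16}\big)-3\theta\sigma U=\tfrac{7M}{32}-\tfrac1{128}.$$

*Nodes with $U<u_p\le\Gamma U$.* Since $\|\tilde g_p\|\le\rho_p$ and the cells are disjoint, these contribute at least $-M/32$.

*Nodes with $u_p>\Gamma U$.* By Lemma 4(c), these contribute at least $-2\theta(L+1)/\sqrt{\Gamma U\sigma}\ge-1/128$.

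As $M\ge1/4$, we obtain $\sum_ct_c\ge M/8\ge1/32$. Lemma 5 gives $\sum_ct_c^2\le320(L+1)\varepsilon^2/\sigma$. The Cauchy–Schwarz inequality completes the proof. ∎

For completeness we adapt two classical bounds [5], [6] to our setting.

**Lemma 6.** We have $\varepsilon\ge(mK+1)^{-1/2}$. If $m\ge2$, then also $\varepsilon\ge1/(6K+3)$.

*Proof.* Let $N=mK+1$ and $F_i(x)=\max_{j\le N}|x^{(j)}-N^{-1/2}|$, with answers taken from the first maximizing index. Each answer extends the span by at most the next coordinate. Hence $\hat x^{(N)}=0$ and $F(\hat x)\ge N^{-1/2}$.

For the second bound, let $N=2K+1$ and set $x^{(0)}\equiv N^{-1/2}$. Give the first $\lfloor m/2\rfloor$ agents the function $N^{-1/2}\sum_{j\le N,\ j\text{ odd}}|x^{(j)}-x^{(j-1)}|$. Give the others the same sum over even $j$. With $\operatorname{sign}(0)=0$, each cycle adds at most two coordinates. Hence $\hat x^{(N)}=0$, and the triangle inequality gives $F(\hat x)\ge1/(3N)$. ∎

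**Theorem 1 (Memory–rate lower bound).** Let $m\ge1$, $0<\varepsilon\le1/2$, $\theta\ge2$ and $\delta=\varepsilon/\theta$. Let a linear method of width $s$ with $K$ cycles satisfy Assumption 2. There is an absolute constant $C$ such that:

(a) in the uniform-level case, $\ sK\ge\varepsilon^{-2}\big(\theta\log(2/\varepsilon)\big)^{-C\log\theta}$;

(b) in the mean-level case, $\ sK\ge\varepsilon^{-2}\,\theta^{-C\log\theta}$.

*Proof.* (a) We may assume $sK\le\varepsilon^{-2}$. Let $L$ be the least positive integer with $2^L\ge16(s+1)K(L+1)$. Then $2^L<64sKL$ and $L=O(\log(2/\varepsilon))$. Take $U,\mu,M$ from Proposition 1 and put $\alpha=2^{-L}M$.

Suppose first that the nodes with $\mu_p>\alpha$ carry at least half of the mass. Then $\alpha M/2\le16\varepsilon^2U$, so $\varepsilon^22^L\ge1/(512U)$.

Otherwise, give agent $i$ the weight $\sum_k\mu_{k,i}$ and start from $\mathcal I_0=\{[m]\}$. Obtain $\mathcal I_{\ell+1}$ by splitting each interval into a weighted median and the nonempty parts on its two sides. Every interval of $\mathcal I_L$ is then a singleton or has weight at most $\alpha$.

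Let $\mathcal C$ consist of the cells of mass at most $\alpha$ that either have level $0$ or have a parent cell of mass above $\alpha$. These cells are disjoint and cover all nodes with $\mu_p\le\alpha$. There are at most $K\le2^L$ of them at level $0$, and at most $3M/\alpha=3\cdot2^L$ at any other level. Proposition 1(b) applies.

In both cases,

$$64\,sKL\,\varepsilon^2\ge\varepsilon^22^L\ge\frac{2^{-29}}{\theta U(L+1)^2}.$$

Substituting the bounds on $U$ and $L$ proves (a).

(b) Let $B=\lceil256\theta(s+1)\rceil$. If $m<B$, the claim follows from Lemma 6.

Otherwise take $L=0$, and split $[m]$ into $B$ intervals of at most $2m/B$ agents each. Since $\mu_p\le2\theta/(mK)$, each of the $BK$ cells has mass at most $4\theta/(BK)\le M/(16(s+1)K)$. Proposition 1(b) gives $\varepsilon^2BK\ge2^{-27}/(\theta U)$, where $U\le\theta^{O(\log\theta)}$. ∎

**Remark 2 (Both metrics of (P)).** Consider a method for (P) that combines answers for $f_i$ and $\phi_i$ linearly, as in (1). Taking $f_i=F_i$ with no functional constraints makes Theorem 1 a bound on suboptimality. Taking $f_i=0$ and $h_i=F_i$, with no other constraints, makes it a bound on infeasibility.

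All vectors formed by the method lie in a ball determined by its coefficients, so projections onto a large enough ball $X$ are inactive. The theorem thus covers projected methods whose coefficients and guarantees depend on $R$ but not on the size of $X$. It does not cover methods that rely on active projections onto a small $X$.

## IV. Convergence Analysis

**Theorem 2 (Rate of Algorithm 1).** Let $X\ni0$ be closed and convex, and let each $F_i$ be convex and $G$-Lipschitz on $X$. Suppose that the answers have norm at most $G$ and mean level $\delta$. Then, for every $x^*\in X$ with $\|x^*\|\le R$,

$$F(\hat x)-F(x^*)\le\Delta\triangleq2GR\Big(\frac1K+\frac1{\sqrt{BK}}\Big)+\delta.$$

*Proof.* Let $\hat g_{k,j}=\frac Bm\sum_{i\in I_j}g_{k,i}$, so that $\|\hat g_{k,j}\|\le2G$. Write $y_{k,j},\bar y_k,v_k$ for the values at the end of cycle $k$.

Let $\zeta$ and $\zeta^+$ be the values before and after block $j$. The optimality condition of the projection gives $\langle z_{k,j}-\zeta-\gamma y_{k,j},z_{k,j}-x^*\rangle\le0$. Since $\zeta^+=z_{k,j}-\gamma\hat g_{k,j}$, it follows that

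$$\langle\hat g_{k,j}-y_{k,j},z_{k,j}-x^*\rangle\le\frac{\|\zeta-x^*\|^2-\|\zeta^+-x^*\|^2}{2\gamma}+2\gamma G^2.$$

For any $y_j^*$, the update of $y_j$ gives

$$\langle y_j^*-y_{k,j},w_k-z_{k,j}\rangle=\frac\tau2\big(\|y_j^*-y_{k-1,j}\|^2-\|y_j^*-y_{k,j}\|^2-\|y_{k,j}-y_{k-1,j}\|^2\big).$$

Since $w_k=v_k+\tau(\bar y_k-\bar y_{k-1})$ and $v_k=v_{k-1}-\tau\bar y_k$, we also have

$$\langle\bar y_k,w_k-x^*\rangle\le\frac{\|v_{k-1}-x^*\|^2-\|v_k-x^*\|^2}{2\tau}+\frac\tau2\|\bar y_k-\bar y_{k-1}\|^2.$$

Add the three relations and average over $k$ and $j$. By convexity, the last term of the second relation absorbs the last term of the third. For $\|y_j^*\|\le2G$ we obtain

$$\frac1{BK}\sum_{k,j}\big(\langle\hat g_{k,j},z_{k,j}-x^*\rangle+\langle y_j^*,w_k-z_{k,j}\rangle\big)\le\frac{R^2}{2\gamma BK}+2\gamma G^2+\frac{2\tau G^2}{K}+\frac{R^2}{2\tau K}=\Delta-\delta.$$

Let $\bar w$ and $\bar z_j$ be the averages over $k$, and let $\Phi_j=\frac Bm\sum_{i\in I_j}F_i$. Definition 1, convexity, and maximization over $y_j^*$ yield

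$$\tfrac1B\textstyle\sum_j\big(\Phi_j(\bar z_j)+2G\|\bar w-\bar z_j\|\big)-F(x^*)\le\Delta.$$

Each $\Phi_j$ is $2G$-Lipschitz on $X$, and $\|\hat x-\bar z_j\|\le\|\bar w-\bar z_j\|$. The result follows. ∎

**Corollary 1 (Optimal number of cycles).** Fix $\theta\ge2$, and let $G=R=1$, $m\ge2$ and $0<\varepsilon\le1/2$. Consider linear methods of width $s$ that guarantee $F(\hat x)-F(x^*)\le\varepsilon$ under Assumption 1, in every dimension, from answers of mean level $\varepsilon/\theta$. The least possible number of cycles is

$$\Theta\Big(\frac1\varepsilon+\frac1{\min\{s,m\}\,\varepsilon^2}\Big),$$

with constants depending only on $\theta$. For the uniform level, the same holds up to a factor $(\log(2/\varepsilon))^{O(\log\theta)}$.

*Proof.* The lower bound is Theorem 1 with Lemma 6. For $s\ge3$, use Theorem 2 with $X=\mathbb R^n$ and $B=\min\{m,s-2\}$. Answers automatically have norm at most $G$ under Assumption 1. For $s\le2$, use the averaged subgradient method on $F$, which has width one and error at most $K^{-1/2}+\delta$. ∎

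**Remark 3 (Rates for (P)).** Suppose that $0\in X$, that (P) is feasible, and that $|f|\le M_f$ on $X$. Theorem 2 with $F_i=\phi_i+\eta f_i$ gives

$$f(\hat x)-f^*\le\Delta/\eta,\qquad\phi(\hat x)\le\Delta+2\eta M_f.$$

Take exact answers, $B\le\min\{m,K\}$, and $\eta=K^{-b}$ with $0<b<1/2$. The suboptimality is then $O(B^{-1/2}K^{-1/2+b})$ and the infeasibility is $O(K^{-b})$. No constraint qualification is needed.

## V. An Example with Nearly Exact Subgradients

The example accelerates a Moreau envelope, as in [6], [20], and computes it on blocks that are refined in every cycle. Oracle errors accumulate, as they do in other accelerated methods [21].

**Proposition 2.** Let Assumption 1 hold with $G=R=1$, and let $m=Q^K$ with $Q=4K^2$. There is a linear method of width one whose error after $K$ cycles is at most $6/K+K\delta$ for answers of uniform level $\delta\ge0$.

*Proof.* The *$k$-blocks* are the $Q^k$ consecutive groups of $Q^{K-k}$ agents. Let $t=2/K$ and $\bar x_0=z_0=x_{0,i}=0$. Define $\alpha_k\in(0,1]$ by $\alpha_1=1$ and $(1-\alpha_k)/\alpha_k^2=1/\alpha_{k-1}^2$. This sequence decreases, and $\alpha_k\le2/k$.

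In cycle $k$, put $w=(1-\alpha_k)\bar x_{k-1}+\alpha_kz_{k-1}$. Inside each $(k-1)$-block, query all agents of the $j$th $k$-block at a common point $u_j$, and let $\hat g_j$ be their mean answer. Here $u_1=w$, and $u_{j+1}$ is the mean of $c_1,\dots,c_j$, where $c_l=w-t\hat g_l$.

At the end of the cycle, let $\bar x_k$ be the mean of its queries and $\bar g$ the mean of its answers. Put $z_k=z_{k-1}-t\bar g/\alpha_k$. Only $w$ enters the cycle, so the width is one.

For every $u$, the running-variance identity gives

$$\textstyle\sum_j\|u-c_j\|^2=Q\|u-u_{Q+1}\|^2+\sum_j(1-\frac1j)\|u_j-c_j\|^2.$$

Use $\|u_j-c_j\|\le2t$ and Definition 1. With means taken over the agents of the $(k-1)$-block, we obtain

$$\operatorname{mean}\Big[F_i(x_{k,i})+\frac{\|x_{k,i}-w\|^2}{2t}\Big]\le\operatorname{mean}F_i(u)+\frac{\|u-w\|^2-\|u-u_{Q+1}\|^2}{2t}+e,$$

where $e=2t(1+\ln Q)/Q+\delta\le4/K^2+\delta$.

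The previous query $x_{k-1,i}$ is constant on this block, so we may take $u=(1-\alpha_k)x_{k-1,i}+\alpha_kx^*$. Define

$$V_k=\tfrac1m\textstyle\sum_i\|x_{k,i}-\bar x_k\|^2,\qquad E_k=\tfrac1m\sum_iF_i(x_{k,i})+\frac{V_k}{2t}-F(x^*).$$

Now average over all blocks. The mean of $\|x_{k,i}-w\|^2$ is at least $V_k$. The mean of $\|u-w\|^2$ equals $(1-\alpha_k)^2V_{k-1}+\alpha_k^2\|z_{k-1}-x^*\|^2$. By Jensen's inequality, the mean of $\|u-u_{Q+1}\|^2$ is at least $\alpha_k^2\|z_k-x^*\|^2$. Hence

$$E_k\le(1-\alpha_k)E_{k-1}+\frac{\alpha_k^2}{2t}\big(\|z_{k-1}-x^*\|^2-\|z_k-x^*\|^2\big)+e.$$

Dividing by $\alpha_k^2$ and summing gives $E_K\le\alpha_K^2/(2t)+Ke\le5/K+K\delta$. Finally, Lipschitz continuity gives $F(\bar x_K)-F(x^*)\le E_K+t/2$. ∎

With $\delta=K^{-2}$ and $\varepsilon=7/K$, this method has $sK=O(1/(\theta\varepsilon^2))$. A lower bound valid for all $m$ must therefore lose at least a factor of order $\theta$ in this regime, and it cannot hold at $\delta=0$.

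## VI. Concluding Remarks

For fixed-coefficient cyclic methods that tolerate errors proportional to the target accuracy, the product of stored vectors and cycles must be of order at least $\varepsilon^{-2}$, up to logarithms. This is attained until one of the two classical bounds takes over. In this class, $O(n)$ memory limits each exponent of aIR-IG to $1/2$, regardless of the number of agents.

The lower bound treats the two metrics separately and does not determine their best joint tradeoff. Its constants are large, and the dependence $\theta^{-O(\log\theta)}$ is probably not optimal. It does not cover adaptive or random coefficients, or several queries per visit. Nor does it cover changing orders, for which faster rates are known under random reshuffling [22].
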